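# Optimal Event Rates for Polynomial Control in Trajectory Tracking by Nonholonomic Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case rate of packets needed to track a smooth reference to accuracy $\epsilon$ when each packet carries one polynomial input of degree $p$. The robot is an exactly known driftless system with bounded inputs, whose Lie brackets of length at most $s$ span the state space uniformly. The reference is known in advance and its input stays strictly within the bound. We design a feedback controller with average event rate $O(\epsilon^{-\alpha})$, where $\alpha=1/(p+2)$ for $s=2$, $\alpha=s/(s+2p+2)$ for odd $s\ge3$, and a similar formula holds for even $s\ge4$. For every $s\ge 2$ and $p$, we give a system and a reference on which no controller, with any triggering rule, has a smaller exponent. For $s=2$, which includes the unicycle, periodic transmission attains the optimal exponent. For $s\ge3$, the worst-case periodic rate has order $1/\epsilon$ for every $p$. This gap occurs at every nondegenerate maximum-displacement gait of an analytic kinematic locomotor with two joints and one displacement coordinate.

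## I. INTRODUCTION

### A. Motivation

A network packet usually has room for much more than one control value. Harini V, Rajan, Amrutur and Tallapragada [1] use this room to send the coefficients of a polynomial input to a unicycle robot. They prove ultimate boundedness of the tracking error and exclude Zeno behavior. Their experiments show far fewer events than under zero-order hold (ZOH), and much better tracking than under periodic control at the same rate.

These savings are the purpose of the method, but the guarantees do not quantify them. In this paper, we ask how many packets a given accuracy requires. We also ask how much of the saving comes from the polynomial, and how much from the freedom to choose the transmission times.

### B. Literature Review

Event-triggered tracking with ZOH is studied in [4] for nonlinear systems and in [5] for unicycles. References [2], [3] introduce event-triggered parameterized control for stabilization, and [1] adapts it to tracking. These papers analyze particular controllers and give no lower bound over all controllers. The classical comparison of event-based and periodic sampling [6] finds a constant-factor advantage for a noisy integrator.

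The theory of motion planning complexity [7], [8] counts the pieces of length $\epsilon$ needed to follow a curve. For a feasible curve the count has order $1/\epsilon$. It does not give the number of packets, because one polynomial packet can cover a much longer piece.

Our lower bounds come from rigid singular trajectories, which were studied by Bryant and Hsu [9], Montgomery [10], and Agrachev and Sarychev [11]. Rigidity is known to obstruct approximation qualitatively. For example, Lusin approximation of horizontal curves holds in Carnot groups of step two [12] and fails in the Engel group [13]. In locomotion, maximum-displacement gaits are known to follow zero contours of the constraint curvature [14].

We borrow several tools. Steering through a free nilpotent group is due to Lafferriere and Sussmann [15], and the generation of brackets by oscillation is treated in [16]. Moment matching is standard in the discretization of control systems [17], and time symmetry is used to remove even orders from Magnus expansions [18]. Our worst-case example is modeled on the quadratic obstructions to controllability in [19].

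### C. Contributions

We find the exact worst-case exponent of $1/\epsilon$ in the event rate, over all systems and references satisfying Assumptions (A1) and (A2) below (Corollary 10).

| Event times | $s=2$ | odd $s\ge3$ | even $s\ge4$ |
|---|---|---|---|
| arbitrary | $\dfrac1{p+2}$ | $\dfrac{s}{s+2p+2}$ | $\max\left\{\dfrac{s-1}{s+2p+1},\dfrac{s}{s+2p+3}\right\}$ |
| periodic | $\dfrac1{p+2}$ | $1$ | $1$ |

- The upper bounds need neither persistent excitation nor a controllable linearization. Compared with [1], we assume a smoother reference but allow it to stop and reverse.
- The lower bounds apply to every triggering rule and every choice of coefficients that respects the input bound.
- For a unicycle with a periodic nonconstant reference input, both optimal rates have order $\epsilon^{-1/(p+2)}$. The polynomial improves the exponent, and triggering improves at most the constant.
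- For $s\ge3$, both ingredients are needed. In the worst case, raising the degree does not improve the exponent of periodic control. With unevenly spaced events, it drives the exponent to zero.

To our knowledge, the exponents for $s\ge3$ are new even for ZOH.

### D. Notation

The Euclidean norm is $\|\cdot\|$. For $I=(i_1,\dots,i_\ell)$, we write $|I|=\ell$ and $g_I=[g_{i_1},[g_{i_2},\dots,g_{i_\ell}]]$. We put $n:=p+1$ throughout. The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They may depend on the system, the reference, $p$ and the input bound, but not on time, $\epsilon$ or the step size. We write $a\asymp b$ if $cb\le a\le Cb$ for all small $\epsilon$.

## II. PROBLEM SETUP

This section specifies the class of robots and the two rates to be determined.

### A. System Dynamics

The robot is the driftless system
$$
\dot x=G(x)u=\sum_{i=1}^m u_ig_i(x),\qquad x\in\mathbb R^d,\quad \|u\|\le U. \tag{1}
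$$
The reference satisfies $\dot x_r=G(x_r)u_r$ for $t\ge0$. The controller knows the model and the reference, and it can measure $x$. We assume the following.

**(A1)** The input $u_r$ is smooth, each of its derivatives is bounded, and $\sup_t\|u_r(t)\|<U$.

**(A2)** Let $\Omega$ be the set of points within some fixed distance of the reference trajectory. On $\Omega$, the $g_i$ are smooth and bounded, and so is each of their derivatives. There are $s\ge2$ and $C_0$ such that, for $x\in\Omega$, every $e\in\mathbb R^d$ can be written as $e=\sum_{|I|\le s}c_Ig_I(x)$ with $\|c\|\le C_0\|e\|$.

The unicycle has $g_1=(\cos\theta,\sin\theta,0)$ and $g_2=(0,0,1)$. It satisfies (A2) with $s=2$, because $g_1,g_2,[g_1,g_2]$ are orthonormal.

One result uses a further condition. Let $\Phi(t,t')$ be the transition matrix of the linearization of (1) along the reference. Let $\mathcal I$ consist of the indices $i$ and the pairs $(i,j)$ with $i<j$.

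**(A3)** There are $T_0,c_0>0$ such that, for every $t_*\ge0$, the vectors $f_I(t):=\Phi(t,t_*)^{-1}g_I(x_r(t))$ satisfy
$$
\int_{t_*}^{t_*+T_0}\sum_{I\in\mathcal I}f_I(t)f_I(t)^\top dt\succeq c_0\,\mathrm{Id}.
$$

This is a uniform negation of the Goh condition [11]. Under (A1) and (A2), it holds automatically if $s=2$. For any $s$, it holds if the linearization is uniformly completely controllable.

The controller transmits at event times $0=t_0<t_1<\cdots$ with $t_k\to\infty$. On each $[t_k,t_{k+1})$, every component of $u$ is a polynomial in time of degree at most $p$. The case $p=0$ is ZOH.

### B. Objective

Call such an input *$\epsilon$-accurate* if $\|x(t)-x_r(t)\|\le\epsilon$ for all sufficiently large $t$. Its *event rate* is $\limsup_{T\to\infty}N(T)/T$, where $N(T)$ counts the events in $[0,T]$.

Let $R_p(\epsilon)$ be the infimum of the event rate over $\epsilon$-accurate inputs with $x(0)=x_r(0)$. Let $P_p(\epsilon)$ be the same infimum restricted to periodic events $t_k=k\tau$. Clearly $R_p\le P_p$. Other initial states are treated in Remark 5.

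Our goal is to determine the growth of both rates as $\epsilon\to0$. The first row of the table equals
$$
\alpha=\alpha(s,p):=\max\left\{\frac1{n+1},\ \max_{j\ \mathrm{odd}}\frac{\min\{j,s\}}{2n+j}\right\}<1. \tag{2}
$$

## III. DESIGN OF THE CONTROLLERS

We construct two controllers in this section. Both approximate $u_r$ so that the approximation error has almost no first-order effect on the state at the end of a block. They differ in how they remove the second-order effect.

### A. Approximation of the Reference Input

Put $L:=2n+s$ and fix an odd integer $K\ge n+L$. Divide $[-1,1]$ into $K+1$ equal cells.

For a continuous function $f$, let $\Pi_1f$ be the step function on these cells that has the same moments of orders $0,\dots,K$ as $f$. The moment matrix is invertible, since a polynomial with zero integral on every cell has at least $K+1$ zeros. Hence $\Pi_1f$ exists and is unique.

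Let $\Pi_0$ be the $L^2$ projection onto polynomials of degree at most $p$, and set
$$
\Pi:=\Pi_0+\Pi_1(\mathrm{Id}-\Pi_0).
$$
This operator is bounded in the supremum norm, fixes polynomials of degree at most $p$, and commutes with the reflection $\sigma\mapsto-\sigma$. We apply it componentwise.

Extend $u_r$ to $\mathbb R$ with bounded derivatives. On a *block* $[t_c-h,t_c+h]$, use local time $t\in[-h,h]$ and define
$$
r(t):=u_r(t_c+t),\qquad r_h(\sigma):=r(h\sigma),\qquad w(t):=(\Pi r_h)(t/h).
$$
Then $w$ consists of $K+1$ polynomial pieces of degree at most $p$. By Taylor's theorem and the construction,
$$
\|w-r\|_\infty\le Ch^n,\qquad \int_{-h}^h(w-r)\,t^j\,dt=0\quad(0\le j\le K). \tag{3}
$$

### B. Signatures

Let $\mathcal A$ be the algebra of noncommutative polynomials in $X_1,\dots,X_m$, with words longer than $L$ set to zero. The *level-$\ell$ part* $S_\ell$ of $S\in\mathcal A$ consists of its words of length $\ell$. We write $v\cdot X=\sum v_iX_i$, and $X_I$ denotes the bracket corresponding to $g_I$.

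The *signature* of an input $v$ on $[a,b]$ is $S(b)$, where $\dot S=S\,(v\cdot X)$ and $S(a)=1$.

For $S\in\mathcal A$, define $S[x]\in\mathbb R^d$ by replacing each $X_i$ with the differential operator $g_i$, applying the result to the identity map, and evaluating at $x$. Thus $X_I[x]=g_I(x)$. If $S$ has no constant term, then $S[x]=O(\|S\|)$ on $\Omega$.

We use three standard facts.

**(F1)** Concatenating inputs multiplies their signatures, and retracing an input backward inverts its signature. The logarithm of a signature is a Lie element [20].

**(F2)** Suppose an input has signature $S$ and $L^1$ norm at most $\mu$, and its trajectory from $x$ stays in $\Omega$. Then that trajectory ends at $S[x]+O(\mu^{L+1})$. This is the truncated Chen–Fliess expansion [21].

**(F3)** There are $N_0$ and $C$, depending only on $m$ and $L$, with the following property. If $Z$ is a Lie element with $\|Z_\ell\|\le\mu^\ell$ for all $\ell$, then
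$$
\exp Z=\exp(a_1\cdot X)\cdots\exp(a_{N_0}\cdot X),\qquad \|a_j\|\le C\mu .
$$
This is [22, Lemma 1.40] for the free nilpotent group.

On a block, let $S_r(t)$ and $S_w(t)$ solve $\dot S=S\,(v\cdot X)$ for $v=r$ and $v=w$, with $S(0)=1$ at the midpoint. Define
$$
D:=S_w(-h)\,S_r(-h)^{-1}S_r(h)\,S_w(h)^{-1},\qquad Z:=\log D. \tag{4}
$$
By (F1), $D$ is the signature of the input that retraces the first half of $w$, applies $r$, and then retraces the second half of $w$. Inserting that input at the midpoint of $w$ would reproduce the effect of $r$ exactly. We replace it by a much shorter maneuver.

### C. Controller 1: Unevenly Spaced Events

For small $h$, put $\rho:=h^{1/\alpha}$. By (2), $\rho/h\to0$ as $h\to0$, and
$$
h^{n+1}\le\rho,\qquad h^{2n+j}\le\rho^{\min\{j,s\}}\ \ (j\text{ odd}),\qquad h^{L+1}\le\rho^s. \tag{5}
$$
Let $C_1$ be a constant, to be fixed in Lemma 2. Choose a positive integer $i_0$ such that
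$$
\tau:=\frac{2h}{(K+1)i_0+N_0}\in[C_1\rho,\,2C_1\rho],
$$
and put $\lambda:=2h/(2h-N_0\tau)$. To *speed up* an input $v(t)$ means to apply $\lambda v(\lambda t)$. This preserves its degree and, since there is no drift, the path of the state.

Divide time into consecutive blocks of length $2h$. On each block, do the following.

1. Apply the first half of $w$, sped up, and measure the resulting state $x^-$.
2. Compute the state $x^+$ from which the second half of $w$ leads to $x_r(t_c+h)$. Put $Z':=Z_1+\dots+Z_s$, and let $c$ be the least-norm solution of
$$
x^+-(\exp Z')[x^-]=\sum_{|I|\le s}c_Ig_I(x^-). \tag{6}
$$
3. Put $Z'':=Z'+\sum c_IX_I$. Factor $\exp Z''$ by (F3), using the least admissible $\mu$. Apply the constant inputs $a_1/\tau,\dots,a_{N_0}/\tau$, each for time $\tau$.
4. Apply the second half of $w$, sped up.

A block uses $K+1+N_0$ events. Each inter-event time equals $\tau$ or $i_0\tau$. The schedule is fixed in advance, and feedback enters through the coefficients.

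### D. Controller 2: Periodic Events

This controller assumes (A3). Refine the cells of $[-1,1]$ into $M$ equal cells, with $M$ large enough that each pair $i<j$ has its own run of $K+3$ consecutive cells.

On the first $K+2$ cells of that run, choose a nonzero step function $\varphi_{ij}$ whose moments of orders $0,\dots,K$ vanish. Let $\chi_{ij}$ be its translate by one cell to the right. If $\phi_k$ are the values of the primitive of $\varphi_{ij}$ at the grid points, then
$$
\iint_{\sigma<\sigma'}\varphi_{ij}(\sigma)\chi_{ij}(\sigma')
=\sum_k\frac{\phi_k+\phi_{k+1}}2(\phi_k-\phi_{k-1})
=\frac14\sum_k(\phi_{k+1}-\phi_{k-1})^2>0 .
$$
Scale $\varphi_{ij}$ so that this integral equals $1$.

Divide time into *windows* $[t_*,t_*+T_0]$. Divide each window into blocks of length $2h$, and call their centers $t^b$. At the start of a window, measure $e=x(t_*)-x_r(t_*)$ and set
$$
W:=2h\sum_b\sum_{I\in\mathcal I}f_I(t^b)f_I(t^b)^\top,\qquad
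c_I^b:=-2h\,f_I(t^b)^\top W^{-1}e .
$$
For small $h$, (A3) gives $W\succeq\frac{c_0}2\mathrm{Id}$. Therefore
$$
\sum_b\sum_{I\in\mathcal I}c_I^bf_I(t^b)=-e,\qquad |c_I^b|\le Ch\|e\|. \tag{7}
$$
Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^m$. On block $b$, with $\sigma=(t-t^b)/h$, apply
$$
u=w+\frac1{2h}\sum_ic_i^b\mathbf e_i
+\frac1h\sum_{i<j}|c_{ij}^b|^{1/2}\Big(\varphi_{ij}(\sigma)\mathbf e_i+\operatorname{sgn}(c_{ij}^b)\,\chi_{ij}(\sigma)\mathbf e_j\Big). \tag{8}
$$
The events are periodic, with period $2h/M$.

## IV. ANALYSIS OF THE CONTROLLERS

Three lemmas lead to the upper bounds. The first is the source of the exponent (2).

**Lemma 1.** *Under (A1), uniformly over blocks, $\|Z_\ell\|\le Ch^{2n+\ell}$ for odd $\ell$ and $\|Z_\ell\|\le Ch^{2n+\ell+1}$ for even $\ell$. In particular, $\|Z_\ell\|\le C\rho^{\min\{\ell,s\}}$.*

*Proof.* Put $E:=S_wS_r^{-1}$, so that $D=E(-h)E(h)^{-1}$. Differentiation gives
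$$
\dot E=EY,\qquad Y:=S_r\big((w-r)\cdot X\big)S_r^{-1}.
$$
Hence
$$
E(-h)^{-1}E(h)=1+\int_{-h}^hY+\iint_{t<t'}Y(t)Y(t')+\cdots .
$$
The functions $S_rX_iS_r^{-1}$ have bounded time derivatives of every order. Subtracting their Taylor polynomials of degree $K$ and using (3), we get
$$
\int_{-h}^h Y=O(h^{n+K+2})=O(h^{2n+L+2}).
$$
Next, $Y_\ell=O(h^{n+\ell-1})$, so the level-$\ell$ part of the $k$-fold integral is $O(h^{kn+\ell})$. Thus the level-$\ell$ part of $E(-h)^{-1}E(h)-1$ is $O(h^{2n+\ell})$.

This bound is preserved under multiplication by elements whose level-$\ell$ parts are $O(h^\ell)$. Conjugating by $E(-h)$ shows that it holds for $D^{-1}-1$. It therefore holds for $Z=-\log D^{-1}$.

It remains to gain one order when $\ell$ is even. In the variable $\sigma=t/h$, the equation for $S_w$ is
$$
dS/d\sigma=h\,S\,\big((\Pi r_h)(\sigma)\cdot X\big),\qquad S(0)=1,
$$
and the equation for $S_r$ is the same without $\Pi$. These equations define $Z$ as a smooth function of $h\in[-1,1]$, with derivatives bounded uniformly in $t_c$.

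We have $r_{-h}(\sigma)=r_h(-\sigma)$, and $\Pi$ commutes with reflection. Replacing $h$ by $-h$ therefore exchanges the two endpoint values of $E$ and turns $D$ into $D^{-1}$. So $Z$ is odd in $h$. For even $\ell$, the Taylor coefficient of $Z_\ell$ of order $2n+\ell$ must then vanish, which gives the second estimate.

The last assertion follows from (5). ∎

**Lemma 2.** *Assume (A1) and (A2). For a suitable $C_1$ and all small $h$, Controller 1 has the following property. If the tracking error is at most $\rho^s$ at the start of a block, then it is $O(\rho)$ throughout the block and $O(\rho^{s+1})$ at its end. Moreover, $\|u\|\le U$.*

*Proof.* All the trajectories below stay within $O(h)$ of the reference, and hence in $\Omega$.

Let $x^0$ be the state reached from $x_r(t_c-h)$ under the first half of $w$. By Grönwall's inequality, $x^--x^0=O(\rho^s)$. The input described after (4) has $L^1$ norm $O(h)$ and drives $x^0$ to $x^+$. So (F2) and (5) give
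$$
x^+=D[x^0]+O(\rho^s).
$$
By Lemma 1, $Z-Z'=O(\rho^s)$, and hence $D=\exp Z'+O(\rho^s)$. The left side of (6) is therefore $O(\rho^s)$, and (A2) gives $c=O(\rho^s)$.

It follows that $Z''_\ell=O(\rho^\ell)$ for every $\ell$. By (F3), $\|a_j\|\le C\rho$, with a constant that does not depend on $C_1$. Fix $C_1$ so that $\|a_j\|/\tau\le U/2$. Since $\lambda\to1$ as $h\to0$, (A1) and (3) show that the sped-up halves of $w$ also respect the input bound.

Because $Z'=O(\rho)$,
$$
\exp Z''=\exp Z'+\sum c_IX_I+O(\rho^{s+1}).
$$
By (F2) and (6), the maneuver ends at $x^++O(\rho^{s+1})$. The second half of $w$ then ends at $x_r(t_c+h)+O(\rho^{s+1})$.

Finally, in the original time scale, both halves of the trajectory are within $O(h^{n+1}+\rho^s)=O(\rho)$ of the reference. Speeding up shifts time by at most $N_0\tau=O(\rho)$. During the maneuver, both the state and the reference move by $O(\rho)$. This proves the bound throughout the block. ∎

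**Lemma 3.** *Assume (A1)–(A3). There is $\Lambda\ge1$ such that, for small $h$, Controller 2 has the following property, with $\varrho:=\Lambda h^{n+1}$ and $\eta:=\varrho^2/h$. If the tracking error is at most $\eta$ at the start of a window, then it is $O(\varrho)$ throughout the window and at most $\eta$ at its end. Moreover, $\|u\|\le U$.*

*Proof.* The constants in this proof do not depend on $\Lambda$. We take $h$ small in terms of $\Lambda$, so that $\eta\le\varrho\le h$.

Let $\Psi_t$ be the flow of (1) under $u_r$ from $t_*$ to $t$, and put $y:=\Psi_t^{-1}(x)-x_r(t_*)$. For small $y$, the norms $\|y\|$ and $\|x-x_r\|$ are uniformly comparable, and
$$
\dot y=\sum_i\delta_i(t)H_i(t,y),\qquad \delta:=u-u_r .
$$
Here $H_i$ is the pullback of $g_i$, and its derivatives are uniformly bounded. Pullback preserves brackets, so $H_I(t,0)=f_I(t)$.

On a block, write $\delta=\delta^0+\delta^1+\delta^2$. Here $\delta^0=w-r$, and $\delta^1,\delta^2$ are the second and third terms of (8). By (3) and (7), their $L^1$ norms are $O(\varrho/\Lambda)$, $O(\varrho^2)$ and $O(\varrho)$.

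Suppose that the block starts at $y_0$ with $\|y_0\|\le h$. The increment of $y$ over the block is
$$
\sum_i\int\delta_i(t)H_i(t,y_0)\,dt
+\sum_{i,j}\iint_{t<t'}\delta_i(t)\delta_j(t')\,\partial_yH_j(t',y_0)H_i(t,y_0)+O(\varrho^3).
$$

In the first sum, the vanishing moments make the contribution of $\delta^0+\delta^2$ equal to $O(\varrho h^{K+1})=O(h\varrho^2)$. The contribution of $\delta^1$ is $\sum_ic_i^bf_i(t^b)+O(h\varrho^2)$.

In the second sum, the terms containing $\delta^0$ or $\delta^1$ are $O(\varrho^2/\Lambda+\varrho^3)$. In the remaining term, we may evaluate the fields at $(t^b,0)$ at a cost of $O(h\varrho^2)$. Different pairs do not interact, since their functions have zero mean and occupy disjoint runs. For one pair, the ordered integrals of $\varphi\varphi$, $\varphi\chi$, $\chi\varphi$ and $\chi\chi$ are $0$, $1$, $-1$ and $0$. The pair thus contributes $c^b_{ij}f_{ij}(t^b)$.

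The increment is therefore
$$
\sum_{I\in\mathcal I}c_I^bf_I(t^b)+O\big((h+1/\Lambda)\varrho^2\big).
$$
This is $O(\varrho^2)$, and there are $O(1/h)$ blocks. By induction, $\|y\|\le C\eta\le h$ at every block boundary, which justifies the assumption on $y_0$. Inside the blocks, $y=O(\varrho)$.

Summing the increments and using (7), we find that the final error is at most $C(h+1/\Lambda)\eta$. This is at most $\eta$ for large $\Lambda$ and small $h$. Lastly, $\|u-u_r\|=O(\Lambda h^n)$, so the input bound holds. ∎

We can now state the achievability theorem.

**Theorem 4** *(Achievable event rates).* *Assume (A1) and (A2), and let $p\ge0$. For all small $\epsilon$:*

- *$R_p(\epsilon)\le C\epsilon^{-\alpha(s,p)}$, and this is achieved with inter-event times at least $c\epsilon$;*
- *$P_p(\epsilon)\le C\epsilon^{-1}$;*
- *if (A3) holds, and in particular if $s=2$, then $P_p(\epsilon)\le C\epsilon^{-1/(p+2)}$.*

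*Proof.* For small $h$, the terminal error in Lemma 2 is at most $\rho^s$. By induction, Controller 1 keeps the error below $C\rho$ for all time. Choose $h$ so that $C\rho=\epsilon$. The event rate is $(K+1+N_0)/(2h)=O(\epsilon^{-\alpha})$, and $\tau\asymp\epsilon$.

All events of Controller 1 occur at multiples of $\tau$. Retransmitting the current polynomial at every such multiple gives the second statement.

For the third statement, iterate Lemma 3 with $h^{n+1}$ comparable to a small multiple of $\epsilon$. ∎

**Remark 5** *(Arbitrary initial states).* Suppose that the $g_i$ are smooth and bracket generating on all of $\mathbb R^d$. By Chow's theorem, a piecewise constant input drives any $x(0)$ to $x_r(0)$. After slowing down, it respects the input bound and switches only at multiples of the period. Let $t_*$ be the arrival time. From then on, track $x_r(\theta(t))$, where $\theta(t_*)=0$, $\theta(t)=t$ for large $t$, and $\dot\theta\ge1$ is close enough to $1$ to preserve the assumptions. The derivatives of $\theta$ can be bounded independently of $t_*$. So Theorem 4 holds from every initial state. •

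**Remark 6** *(Quantization).* An additive disturbance of size $c\rho^s/h$ in (1) changes the state by $O(c\rho^s)$ over a block. For small $c$, the induction for Controller 1 is unaffected. The coefficients of each piece are bounded when its time interval is normalized to $[0,1]$, and rounding them produces such a disturbance. Thus $O(\log(1/\epsilon))$ bits per packet suffice. •

## V. LOWER BOUNDS AND EXAMPLES

This section shows that the exponents in Theorem 4 cannot be improved. The proofs use only the input and its trajectory, so they hold for every triggering rule and every initial state. We need two elementary estimates on an interval of length $\ell$.

**(E1)** If $f$ is smooth and $|f^{(i)}|\ge c$, then $\int f^2\ge c'\ell^{2i+1}$. To see this, integrate $f^{(i)}$ against a rescaled nonnegative bump function, move the derivatives onto the bump, and apply the Cauchy–Schwarz inequality.

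**(E2)** If $Q$ is a polynomial of degree at most $n$ and $\|Q-f\|\le\epsilon$, then
$$
\|(Q-f)^{(i)}\|\le C\big(\epsilon\ell^{-i}+\ell^{n+1-i}\|f^{(n+1)}\|_\infty\big),\qquad i\le n .
$$
This follows by subtracting a Taylor polynomial of $f$ and applying Markov's inequality.

### A. The Unicycle

**Proposition 7.** *Assume (A1) and (A2). Suppose that $G^\top G\succeq c\,\mathrm{Id}$ along the reference, and that $u_r$ is periodic and nonconstant. Then $R_p(\epsilon)\ge c\epsilon^{-1/(p+2)}$ for small $\epsilon$. In particular, for a unicycle with such a reference,*
$$
R_p(\epsilon)\asymp P_p(\epsilon)\asymp\epsilon^{-1/(p+2)} .
$$

*Proof.* A periodic polynomial is constant. Hence some component satisfies $|u_{r,i}^{(n)}|\ge c$ on an interval $J$ and on its translates by the period.

Let $G^+=(G^\top G)^{-1}G^\top$. When the error is at most $\epsilon$,
$$
u-u_r=G^+(x_r)(\dot x-\dot x_r)+O(\epsilon).
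$$
Take an event-free interval $[t',t'+\ell]$ in a late translate of $J$, and put $f(t)=\int_{t'}^t(u_i-u_{r,i})$. Integration by parts gives $f=O(\epsilon)$, whereas $|f^{(n+1)}|\ge c$. By (E1), $\ell\le C\epsilon^{1/(n+1)}$.

Every late period therefore contains at least $c\epsilon^{-1/(n+1)}$ events. Theorem 4 supplies the upper bound for the unicycle. ∎

### B. The Worst Case for Each Step

In the next example, approximation errors push one coordinate in a fixed direction. Only backward motion, or an auxiliary bracket of length $s$, can push it back. Both cost events.

**Theorem 8** *(Optimality of the exponent).* *For every $s\ge3$ and $p\ge0$, there are a system and a reference with periodic input that satisfy (A2), and satisfy (A1) for every $U>\sup\|u_r\|$, such that $R_p(\epsilon)\ge c\epsilon^{-\alpha(s,p)}$ for small $\epsilon$.*

*Proof.* Choose an odd $j=2k+1$, with $3\le j\le s+1$, that attains the maximum in (2). Let
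$$
\Gamma(\xi):=(e^{\mathrm i\xi},e^{2\mathrm i\xi},\dots,e^{n\mathrm i\xi})\in\mathbb C^n=\mathbb R^{2n}.
$$
The states are $y_1,\dots,y_k\in\mathbb R^{2n}$ and $\xi,\zeta_1,\zeta_2,z\in\mathbb R$. The inputs are $v\in\mathbb R^{2n}$ and $u_0,u_1,u_2\in\mathbb R$. The dynamics are
$$
\begin{aligned}
&\dot\xi=u_0,\qquad \dot y_1=v-\Gamma'(\xi)u_0,\qquad \dot y_{i+1}=y_iu_0\quad(1\le i<k),\\
&\dot\zeta_1=u_1,\qquad \dot\zeta_2=u_2,\qquad \dot z=\|y_k\|^2u_0+\zeta_1^{s-1}u_2 .
\end{aligned}
$$
The reference has $\xi=t$ and all other states zero. Its inputs are $u_0=1$, $v=\Gamma'(t)$ and $u_1=u_2=0$.

Let $g_0,g_1,g_2$ be the fields multiplying $u_0,u_1,u_2$. Up to constant factors, the coordinate fields of $y_i$ are brackets of length $i\le s$, and $\partial_z$ is $\mathrm{ad}_{g_1}^{s-1}g_2$. Together with $g_0,g_1,g_2$, these form a triangular frame with bounded entries near the reference. So (A2) holds.

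Consider an input of finite event rate whose error is at most $\epsilon$ after a time $T_1$. Let $\nu$ be the larger of twice its rate and a large constant $\nu_0$. Then $N(T)\le\nu T$ for large $T$, and it suffices to prove $\nu\ge c\epsilon^{-\alpha}$.

Replace $T_1$ by the last time at which $\xi$ takes the value $\xi(T_1)$. Let $T$ be the first time at which $\xi$ reaches a large level. Then $\xi$ maps $[T_1,T]$ onto $[\xi_-,\xi_+]:=[\xi(T_1),\xi(T)]$.

*Step 1: Backward motion is rare.* The events cut $[T_1,T]$ into pieces. On each piece, $\xi(t)-t$ is a polynomial bounded by $\epsilon$. By (E2), there is $C_2$ such that $\dot\xi\ge1/2$ on every piece of length at least $C_2\epsilon$. Call the other pieces *short*.

Call a pair $t<t'$ *inverted* if $\xi(t)>\xi(t')$. For such a pair, both $t'-t$ and $\xi(t)-\xi(t')$ are at most $2\epsilon$, and $[t,t']$ meets a short piece. The inverted pairs therefore have area at most $C\nu T\epsilon^2$.

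*Step 2: Each event recovers little.* On a piece, $\zeta_2$ is a polynomial of degree at most $n$ bounded by $\epsilon$. Its variation is thus at most $2n\epsilon$. The equation for $z$ gives
$$
\int_{T_1}^T\|y_k\|^2\dot\xi\,dt\le2\epsilon+C\nu T\epsilon^s. \tag{9}
$$

Suppose first that $k\ge2$. Put $\kappa(a)=a^{k-2}/(k-2)!$ and $d\mu=y_1\dot\xi\,dt$. Integrating the chain of equations for the $y_i$ gives
$$
y_k(t)=F_0(\xi(t))+\int_{T_1}^t\kappa\big(\xi(t)-\xi(t')\big)\,d\mu(t'),
$$
where the polynomial $F_0$ is determined by the state at $T_1$. For $a\in[\xi_-,\xi_+]$, define
$$
F(a):=F_0(a)+\int_{T_1}^T\mathbf 1_{\{\xi(t')<a\}}\,\kappa\big(a-\xi(t')\big)\,d\mu(t').
$$

Expand both $\int\|y_k\|^2\dot\xi\,dt$ and $\int\|F\|^2da$ by Fubini's theorem. The terms containing $F_0$ coincide. In each expansion, the remaining term is
$$
2\iint_{t<t'}\left(\int_{a_0}^{\xi_+}\kappa(a-\xi(t))\,\kappa(a-\xi(t'))\,da\right)d\mu(t)\cdot d\mu(t').
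$$
In the first, $a_0=\xi(t')$. In the second, $a_0=\max\{\xi(t),\xi(t')\}$.

The inner integrals differ only for inverted pairs, and then by $O(\epsilon^{2k-3})$. Also, $\|d\mu/dt\|\le U\epsilon$. By Step 1, the two expansions differ by at most $C\nu T\epsilon^{2k+1}$. With (9), this yields
$$
\int\|F\|^2da\le2\epsilon+C\nu T\epsilon^{\min\{j,s\}}. \tag{10}
$$

*Step 3: Long pieces lose a definite amount.* Put $\ell=1/(4\nu)$. We may assume $\ell\ge\max\{C_2,6\}\epsilon$, since otherwise $\nu\ge c/\epsilon$ and we are done. For large $T$, the interval $[T_1,T]$ contains at least $\nu T$ disjoint event-free intervals $J$ of length $\ell$.

Let $J'$ be the middle third of such a $J$. Every value $a\in J'$ is taken by $\xi$ at exactly one time $t(a)$, and that time lies in $J$. Consequently, on $J'$,
$$
F(a)=y_k(t(a)),\qquad F^{(k-1)}(a)=y_1(t(a)).
$$
If $k=1$, define $F$ by this formula on the intervals $J'$, and as zero elsewhere. Then (10) again follows from (9), because $\dot\xi<0$ only on short pieces and each short piece contributes at least $-C\epsilon^3$.

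Fix $a_1\in J'$, and let $V$ be the real span of $\Gamma''(a_1),\dots,\Gamma^{(n+1)}(a_1)$. These $n$ vectors are independent, by the Vandermonde determinant. Their Gram matrix does not depend on $a_1$.

On $J$, both $\xi$ and $y_1+\Gamma(\xi)$ are polynomials in $t$ of degree at most $n$. Since $\mathbb R\times V$ has dimension $n+1$, it contains a nonzero $(\beta_0,\beta)$ such that
$$
\beta_0\xi+\beta\cdot\big(y_1+\Gamma(\xi)\big)\quad\text{is constant on }J .
$$
As $\xi$ is nonconstant, $\beta\ne0$, and we normalize $\|\beta\|=1$.

For some $i\in\{2,\dots,n+1\}$, we have $|\beta\cdot\Gamma^{(i)}(a_1)|\ge2c$, with $c$ depending only on $n$. If $\nu_0$ is large, $J'$ is short enough that
$$
\big|(\beta\cdot F)^{(i+k-1)}\big|=\big|\beta\cdot\Gamma^{(i)}\big|\ge c\quad\text{on }J'.
$$
By (E1), $\int_{J'}\|F\|^2\ge c\ell^{2n+j}$.

Summing over the intervals and using (10), we obtain
$$
c\,\nu T\,\nu^{-(2n+j)}\le2\epsilon+C\nu T\epsilon^{\min\{j,s\}}.
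$$
Letting $T\to\infty$ gives $\nu\ge c\epsilon^{-\min\{j,s\}/(2n+j)}=c\epsilon^{-\alpha}$. ∎

### C. Maximum-Displacement Gaits

The same mechanism appears in a standard model of locomotion. Consider two joint angles $q\in\mathbb R^2$ and one displacement coordinate $z$, with
$$
\dot q=u,\qquad \dot z=A(q)\cdot u,\qquad B:=\partial_1A_2-\partial_2A_1 . \tag{11}
$$
By Green's theorem, changing a closed joint path changes the displacement per cycle by the integral of $B$ over the region swept. A path that maximizes the displacement therefore lies in $\{B=0\}$ [14].

We call a smooth periodic $q_r$ with $\dot q_r\ne0$ a *nondegenerate extremal gait* if it traces a simple closed curve $\mathcal C$ on which $B=0$ and $\nabla B\ne0$. Since $[g_i,[g_1,g_2]]=(\partial_iB)\,\partial_z$, such a reference satisfies (A2) with $s=3$.

**Theorem 9** *(Periodic versus uneven transmission).* *Let $q_r$ be a nondegenerate extremal gait of (11), with $A$ real analytic near $\mathcal C$ and $\max\|\dot q_r\|<U$. Let $p\ge0$. For all small $\epsilon$:*

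- *every $\epsilon$-accurate input has infinitely many inter-event times below $C\epsilon$, and $P_p(\epsilon)\asymp\epsilon^{-1}$;*
- *$R_p(\epsilon)\le C\epsilon^{-3/(2p+5)}$;*
- *if $\det(\dot q_r,q_r^{(p+2)})\not\equiv0$, then $R_p(\epsilon)\ge c\epsilon^{-\min\{1/(p+1),\,3/(2p+5)\}}$, which matches the upper bound for $p\le2$.*

*Proof.* The upper bounds follow from Theorem 4.

Near $\mathcal C$, use coordinates $q=q_r(\xi)+y\,e_\perp(\xi)$, where $e_\perp$ is a unit normal and $\xi$ is lifted to $\mathbb R$. Write $A\cdot dq=a_1\,d\xi+a_2\,dy$, and put
$$
F(\xi,y):=\int_0^\xi a_1(\xi',0)\,d\xi'+\int_0^ya_2(\xi,y')\,dy' .
$$
Then
$$
A\cdot dq-dF=\left(\int_0^y(\partial_ya_1-\partial_\xi a_2)\,dy'\right)d\xi .
$$
The integrand is $B$ times a nonvanishing factor, so it has a simple zero at $y=0$. After a change of sign if needed, $\bar z:=z-F$ therefore satisfies
$$
\dot{\bar z}=b(\xi,y)\,y^2\,\dot\xi,\qquad c\le b\le C. \tag{12}
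$$
The quantity $\bar z$ is constant along the reference, and $F$ has bounded gradient. So along an $\epsilon$-accurate trajectory, eventually $y=O(\epsilon)$ and $\bar z$ stays within $O(\epsilon)$ of a constant.

Apply (E2) to $q-q_r$ on intervals of length $C_3\epsilon$, with $C_3$ large. For small $\epsilon$, it shows that $\dot\xi\ge1/2$ on every piece of length at least $C_3\epsilon$. Call these pieces *long*.

Suppose that all late pieces are long. Then (12) gives $\int^\infty y^2dt<\infty$. Take event-free intervals of length $C_3\epsilon$ tending to infinity, and translate them to a common interval. The corresponding polynomials $q$ are bounded, so a subsequence converges to a polynomial $q_\infty$. This limit is nonconstant, since $\dot\xi\ge1/2$, and it maps the interval into $\mathcal C$.

Near the compact curve $\mathcal C$, the zero set of the analytic function $B$ is $\mathcal C$ itself. Analytic continuation of $B\circ q_\infty$ then shows that $q_\infty(\mathbb R)\subset\mathcal C$. A nonconstant polynomial is unbounded, so this is a contradiction. The first statement follows.

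For the third statement, define $\nu$ and $T_1$ as at the start of the proof of Theorem 8. On a piece that is not long, $\bar z$ decreases by at most $C\epsilon^3$. Hence, over $[T_1,T]$,
$$
\int_{\text{long pieces}}y^2\,dt\le C\epsilon+C\nu T\epsilon^3. \tag{13}
$$

Choose an interval $J$ on which $|e_\perp\cdot q_r^{(n+1)}|\ge2c$. Put $\ell=c_1/\nu$ with $c_1$ small. For large $T$, the periodic translates of $J$ in $[T_1,T]$ contain at least $2\nu T$ disjoint intervals of length $\ell$. At least $\nu T$ of these are event-free.

Let $C_4\ge C_3$ be large. If $\ell<C_4\epsilon^{1/n}$, then $\nu\ge c\epsilon^{-1/n}$ and we are done. Otherwise these event-free intervals lie in long pieces. On each of them, (E2) bounds the derivatives of $q-q_r$ up to order $n$ by $C(C_4^{-n}+1/\nu_0)$.

By the chain rule,
$$
y^{(n+1)}=\nabla y(q)\cdot q^{(n+1)}+\Theta(q,\dots,q^{(n)})
$$
for a smooth function $\Theta$. Along the reference the left side vanishes, so there $\Theta=-e_\perp\cdot q_r^{(n+1)}$. Along the actual trajectory, $q^{(n+1)}=0$. For large $C_4$ and $\nu_0$, we conclude that $|y^{(n+1)}|\ge c$ on each interval.

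By (E1) and (13),
$$
c\,\nu T\,\nu^{-(2n+3)}\le C\epsilon+C\nu T\epsilon^3 .
$$
Letting $T\to\infty$ gives $\nu\ge c\epsilon^{-3/(2n+3)}$. ∎

For an example of the type in [10], take $A=(\tfrac12-\tfrac14\|q\|^2)(-q_2,q_1)$, so that $B=1-\|q\|^2$. Let $q_r=(\cos t,\sin t)$. The optimal periodic rate has order $\epsilon^{-1}$ for every degree. With freely chosen event times, the optimal rate has order $\epsilon^{-3/5}$ for ZOH and $\epsilon^{-1/3}$ for quadratic inputs.

**Corollary 10** *(Exact worst-case exponents).* *Fix $s\ge2$ and $p\ge0$. The least $a$ such that $R_p(\epsilon)=O(\epsilon^{-a})$ for every system and reference satisfying (A1) and (A2) is $\alpha(s,p)$. The corresponding exponent for $P_p$ is $1/(p+2)$ if $s=2$, and $1$ if $s\ge3$.*

*Proof.* Theorem 4 gives the upper bounds. The lower bounds are Proposition 7 for $s=2$, and Theorems 8 and 9 for $s\ge3$. ∎

## VI. CONCLUSION

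We determined the worst-case event rate of polynomial tracking control for driftless nonholonomic systems with bounded inputs and smooth, known references, for every degree and every step. In step two, a periodic controller has the optimal worst-case order. From step three on, rigid references can force bursts of closely spaced events, and uneven transmission then saves a power of $1/\epsilon$.

The results are asymptotic, and the constants have not been optimized. They assume an exact model, apart from the small perturbations of Remark 6. The lower bound for periodic transmission relies on each packet carrying a single polynomial. The exact exponent for two-joint gaits with $p\ge3$ remains open: under the hypotheses of Theorem 9, including the determinant condition, it lies between $1/(p+1)$ and $3/(2p+5)$.
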